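# On the Spread of Sequentially Generated Random Interleavers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard way to obtain a random interleaver of blocklength $N$ with spread at least $s$ is to draw its entries one at a time, reject values that violate the spread, and start again at a dead end. For $s=o(\sqrt{N/\ln N})$ and circular distances, we show that one attempt succeeds with probability $\exp(-(\frac23+o(1))s^3/N+o(1))$. For the $S$-random algorithm of Dolinar and Divsalar, with $S$ in the same range, the probability is $\exp(-(1+o(1))S^3/N+o(1))$. These algorithms therefore begin to fail at order $N^{1/3}$, far below the customary limit $S<\sqrt{N/2}$. With circular distances and any fixed $a<1$, we further show that the expected number of attempts is at least $\frac12e^{cs^3/N}$ for all $s\le a\sqrt N$, where $c=c(a)>0$. Finally, if $s/N^{1/3}\to\infty$ and $s=o(\sqrt{N/\ln N})$, depth-first backtracking takes $e^{\Omega(s\ln s)}$ steps with high probability.

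## I. Introduction

The interleaver of a turbo code should send nearby bits to distant places. This property is measured by its spread, which goes back to [1]. In the form given in [2], the spread of a permutation $\pi$ of $\{0,\dots,N-1\}$ is

$$\min_{i\ne j}\big(|i-j|_N+|\pi(i)-\pi(j)|_N\big),\qquad |a|_N=\min(|a|,N-|a|). \tag{1}$$

It never exceeds $\lfloor\sqrt{2N}\rfloor$ [3].

Mazumdar, Banerjee and Chaturvedi [4] studied the spread of a uniformly chosen interleaver. They estimated that about $e^{2(s-2)^2}$ interleavers must be examined to find one with spread at least $s$. For linear distances and fixed $s$, Blackburn, Homberger and Winkler [5] later proved that the probability of success tends to $e^{-(s-1)(s-2)}$. Drawing whole permutations is thus practical only for very small spreads.

The usual remedy is to draw one entry at a time and reject the values that conflict with earlier entries. The $S$-random algorithm of Dolinar and Divsalar [1] does this for the requirement that $|\pi(i)-\pi(j)|>S$ whenever $0<|i-j|\le S$. They reported from experiments that $S<\sqrt{N/2}$ usually gives an interleaver in reasonable time. The rule is plausible, since the last $S$ entries exclude at most $2S^2$ values. These interleavers became a benchmark, and $\sqrt{N/2}$ is commonly quoted as their attainable spread [6]. We know of no earlier rigorous analysis of the algorithm's success probability.

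Here we ask how far the search size in [4] can be reduced in this way. For $s=o(\sqrt{N/\ln N})$ we find that the exponent falls from order $s^2$ to $(\frac23+o(1))s^3/N+o(1)$, and we obtain the corresponding formula for the $S$-random algorithm. The rule $S<\sqrt{N/2}$ therefore fails for large blocklengths. With circular distances we prove a lower bound of the same order on the exponent for all $s\le a\sqrt N$ and all $S\le a\sqrt{N/2}$, where $a<1$ is fixed. The proofs use three standard tools: exponential clocks [7], the local lemma [8], and switchings [9].

Section II defines the generator. Section III determines its success probability for moderate spreads, and Section IV bounds it for higher spreads. Section V gives the cost of restarts and of backtracking, and Section VI concludes.

## II. The Sequential Generator

We treat two rules together. Each is described by an integer $h\ge1$ and numbers $r_1,\dots,r_h$:

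- the *spread rule* has $h=s-2$ and $r_d=h+1-d$;
- the *$S$-rule* has $h=S$ and $r_d=h$.

Distances between positions and between values are either both *circular*, as in (1), or both *linear*. Two entries *clash* if their values are at distance $d\le h$ and their positions are at distance at most $r_d$. A permutation is *valid* if it has no clash. Entries that are more than $h$ apart in position or in value never clash. Entries that are within $h/2$ in both always clash.

At step $t=0,\dots,N-1$, the generator chooses $\pi(t)$ uniformly among the unused values that clash with no earlier entry. If there is no such value, it is *stuck*. Let $P$ be the probability that it finishes.

Put $\kappa=2$ for circular distances and $\kappa=1$ for linear distances, and define

$$D=2\sum_{d=1}^h r_d,\qquad \lambda=\frac{\kappa}{N}\sum_{d=1}^h r_d^2. \tag{2}$$

Then $h^3/(3N)\le\lambda\le 2h^3/N$. For the circular spread rule, $D=(s-1)(s-2)$ and $\lambda\sim 2s^3/(3N)$ as $s\to\infty$. For the linear $S$-rule, which is the algorithm of [1], $D=2S^2$ and $\lambda=S^3/N$.

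The *open generator* is the same procedure with positions always compared linearly. It may differ from the generator only in the circular case. An unused value is *free* if the open generator would accept it, and *blocked* otherwise. The number $A_t$ of free values at step $t$ satisfies

$$A_t\ge N-t-D. \tag{3}$$

**Lemma 1:** $P$ equals the probability that the open generator finishes with a valid permutation.

**Proof:** Suppose a free value $v$ is rejected by the original generator at step $t$. Then $N-t+j\le r_d$ for some entry $\pi(j)$ at distance $d$ from $v$. The value $v$ then clashes with $\pi(j)$ at every later position too, so no valid completion exists. Hence along a valid permutation the two generators have the same choices at every step. ∎

We work with the open generator from now on.

## III. Interleavers With Moderate Spread

**Theorem 1:** For either rule and either distance, if $h=o(\sqrt{N/\ln N})$ as $N\to\infty$, then

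$$\ln P=-(1+o(1))\lambda+o(1). \tag{4}$$

The number $\lambda$ accounts for two obstructions. Two close values may both be left until the end. In the circular case, a value left until the end may also be close to one of the first entries. We show that, to first order, the generator neither avoids these obstructions nor meets any others.

**Proof:** Fix $0<\varepsilon\le 1/100$, take $N$ large, and put

$$H=\max(h,\lceil N^{1/4}\rceil),\qquad \theta=H^2/N,\qquad \mu=H^3/N,\qquad L=144/\varepsilon .$$

Then $\theta\ln N\to0$, $\mu=o(H)$ and $\mu\le3\lambda+o(1)$. The constants in $O(\varepsilon\mu)$ below are absolute. Other constants may depend on $\varepsilon$.

### A. Continuous time

Give the values independent *labels* $x_v$, uniform on $(0,N)$. The variables $E_v=\ln(N/x_v)$ are exponential with mean one. Place $v$ in the next position as soon as it has been free for a total time $E_v$.

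By memorylessness, this produces the open generator. The wait before step $t$ is $\xi_t/A_t$, where the $\xi_t$ are independent exponentials of mean one. If the generator is stuck, time continues and the unused values stay blocked.

The *level* at time $\tau$ is $y=Ne^{-\tau}$. The *delay* of a value is the time for which it has been blocked. A value becomes *late* when its delay reaches $\varepsilon$. Two facts are immediate.

(a) At level $y$, every value with label below $y$ is unused.

(b) At level $y$, every unused value that is not late has label at most $e^\varepsilon y$.

An *arc* is a set of $2H+1$ circularly consecutive values. The *neighbors* of $v$ are the other values in the arc centered at $v$. Only neighbors can block $v$. Put

$$y_j=LHj\min(j,\ln N),\qquad\text{so that}\qquad \sum_{j=1}^{2H+1}\frac1{y_j}\le\frac3{LH}.$$

A *cluster* is a set of $j\ge2$ values that lie in one arc and all have labels at most $y_j$. A value is *crowded* if it belongs to a cluster.

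Suppose a value that is not crowded has the $i$-th smallest label in an arc. Then the $j$-th smallest label in that arc exceeds $y_j$ for every $j\ge\max(i,2)$. It follows that

$$\sum_{u\text{ a neighbor of }v}\frac1{\max(x_u,x_v)}\le\frac3{LH}\quad\text{if $v$ is not crowded}, \tag{5}$$

and that in every arc

$$\sum_{v\text{ not crowded},\ x_v>y_1}\frac1{x_v}\le\frac3{LH}. \tag{6}$$

### B. Regular runs

Call a run *regular* if the following hold.

(R1) For $0\le y\le N$, the numbers of labels in $(0,y]$ and in $[N-y,N)$ are both within $\varepsilon(y+H)$ of $y$.

(R2) Any $n\le H$ consecutive $\xi_t$ have sum at most $n+\varepsilon H$.

(R3) At most $\varepsilon H$ values are crowded.

**Lemma 2:** A run is regular with probability at least $1-e^{-cH}$, for some $c=c(\varepsilon)>0$.

**Proof:** Chernoff bounds and a union bound give (R1) and (R2), since $H\ge N^{1/4}$.

For (R3), take the circular intervals $J$ of $4H$ values that start at multiples of $H$. Every arc lies in one of them. Let $b_J$ be the largest $j\ge2$ such that $J$ contains at least $j$ labels not exceeding $y_j$, or zero if there is none.

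If $b_J>0$, maximality shows that $J$ contains exactly $b_J$ labels not exceeding $y_{b_J}$. These include the labels of all clusters inside $J$. So at most $\sum_J b_J$ values are crowded.

We have $\Pr(b_J=j)\le p_j$, where

$$p_j=\binom{4H}{j}\Big(\frac{y_j}{N}\Big)^j\le\big(4eL\theta\min(j,\ln N)\big)^j .$$

Since $\theta\ln N\to0$, this gives

$$\sum_{j\ge i}e^jp_j=O(\theta^i)\qquad(i=2,3). \tag{7}$$

The intervals split into a bounded number of families of disjoint intervals. Within a family the $b_J$ are independent, so $\mathbb E\exp(\sum b_J)\le\exp(O(\theta^2N/H))=e^{o(H)}$. Markov's inequality, applied to each family, gives (R3). ∎

**Lemma 3:** In a regular run the following hold.

(i) A value $u$ with $x_u>y_2$ that is never late blocks other values for a time at most $12H/x_u$.

(ii) At most $4\varepsilon H$ values ever become late.

(iii) If there is no cluster of size three or more, every late value is crowded.

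**Proof:** Consider a level $y\ge y_1/2$. By (a) and (R1), at least $y-\varepsilon(y+H)$ unused values have labels below $y$. At most $\varepsilon H$ of them are crowded. An arc contains at most $\max(1,y/(LH))\le 2y/(LH)$ of the others, and the blocked values lie in at most $H$ arcs. Hence at least

$$y-\varepsilon(y+H)-\varepsilon H-2y/L\ge y/2$$

values are free. An entry blocks only during the next $h$ waits. By (R2), therefore,

$$\text{an entry blocks for a time at most $3H/y$ at levels above $y$, for any $y\ge y_1/2$.} \tag{8}$$

The value $u$ in (i) is placed at a level above $x_u/2$. By (8), it blocks for a time at most $12H/x_u$ at levels above $x_u/4$. This time is less than $\ln2$, so $u$ has stopped blocking before that level is reached. This proves (i).

Now let $v$ be a late value that is not crowded. We examine its delay up to the moment it becomes late, which happens at a level above $x_v/2$. Any late value that contributes to this delay became late before $v$ did.

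*Case 1: $x_v>y_1$.* By (8), each neighbor contributes at most $6H/x_v$. A neighbor $u$ with $x_u>x_v$ has $x_u>y_2$, since $v$ is not crowded. Thus by (i), a neighbor that is never late contributes at most $12H/\max(x_u,x_v)$. By (5), such neighbors together contribute at most $36/L=\varepsilon/4$. So $v$ has at least $\varepsilon x_v/(12H)>12$ neighbors that became late earlier.

*Case 2: $x_v\le y_1$.* All neighbors have labels above $y_2$. Those that are never late again contribute at most $\varepsilon/4$. So $v$ has a neighbor with label above $y_2$ that became late earlier.

Split the set $\Lambda$ of late values into the crowded values $\Lambda_0$ and the sets $\Lambda_1,\Lambda_2$ of the two cases. Double counting with (6) gives

$$|\Lambda_1|\le\sum_{u\in\Lambda}\ \sum_{v\in\Lambda_1\text{ a neighbor of }u}\frac{12H}{\varepsilon x_v}\le\frac{36}{\varepsilon L}|\Lambda|=\frac{|\Lambda|}4 .$$

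An arc contains at most one member of $\Lambda_2$, so $|\Lambda_2|\le|\Lambda_0|+|\Lambda_1|$. Hence $|\Lambda|\le2\varepsilon H+|\Lambda|/2$, which proves (ii).

Under the hypothesis of (iii), crowded values have labels at most $y_2$, and an arc contains at most two such labels. Neither case is then possible for the first value outside $\Lambda_0$ to become late. ∎

We record three more properties of a regular run.

(c) At a level $y\le H$, at most $y+8\varepsilon H$ values are unused. This follows from (b), (R1) and Lemma 3(ii).

(d) If at most $n+\varepsilon H$ values are unused, where $n\le H$, then every unused value that is not late has label at most $n+6\varepsilon H$. Indeed, (a) and (R1) show that the level is at most $n+4\varepsilon H$, and (b) applies.

(e) If $u=\pi(j)$ with $j<H$, then $N-x_u\le j+2\varepsilon H$. Indeed, (3) and (R2) show that $u$ is placed by time $(j+1+\varepsilon H)/(N-H-D)$. This time is at least $E_u$, and $N-x_u\le NE_u$.

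### C. The upper bound

Divide the values into $\lfloor N/\ell\rfloor$ intervals of length $\ell=\lceil H/\varepsilon\rceil$, ignoring any remainder. Call a label *extreme* if it is at most $H$ or at least $N-H$.

Call an interval *fatal* if it has exactly two extreme labels, these belong to values $u,v$ at distance $d\le h$ from each other and at least $H$ from both ends of the interval, and one of the following holds:

1. $\max(x_u,x_v)<r_d-10\varepsilon H$;
2. the distances are circular and $(N-x_u)+x_v<r_d-10\varepsilon H$.

A regular run with a fatal interval cannot give a valid permutation. In the first case, (a) and (c) show that $u$ and $v$ would both occupy the last $r_d$ positions.

In the second case, the label of $u$ exceeds those of all its neighbors. So $u$ is never blocked and is placed at time $E_u$. Only values with larger labels precede it, so its position $j$ is at most $N-x_u+2\varepsilon H$. By (a) and (c), $v$ would have a position $N-i$ with $i\le x_v+8\varepsilon H$. Thus $i+j\le r_d$, which is a clash.

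Different intervals are fatal independently. Different pairs in one interval give disjoint events, so an interval is fatal with probability at least

$$\Big(1-\frac{2H}N\Big)^{\ell}\sum_{d=1}^h(\ell-4H)\,\frac{\kappa\,\max(r_d-10\varepsilon H,0)^2}{N^2}\ \ge\ \frac{\ell}{N}\big(\lambda-O(\varepsilon\mu)\big).$$

Therefore

$$P\le e^{-\lambda+O(\varepsilon\mu)}+e^{-cH}. \tag{9}$$

### D. The lower bound

Consider the following *bad* events, one for each choice of the values involved.

(B1) Two values at circular distance $d\le h$ both have labels at most $r_d+10\varepsilon H$.

(B2) In the circular case, an ordered pair $u,v$ at distance $d\le h$ has $(N-x_u)+x_v\le r_d+10\varepsilon H$.

(B3) A set of three or more values is a cluster.

(B4) Two values form a cluster, and a neighbor of one of them has label at least $N-2H$.

We claim that a regular run with no bad event gives a valid permutation. By Lemma 3(iii), only crowded values become late in such a run.

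Suppose first that the run gets stuck. The unused values all become late, so they are crowded and number at most $\varepsilon H$. Take one of them, $v$. It is blocked by a value $u$ at some distance $d$, placed within the last $r_d$ steps. Just before $u$ was placed, at most $r_d+\varepsilon H$ values were unused.

We have $x_v\le y_2$ because $v$ is crowded. We also have $x_u\le y_2$, either because $u$ is crowded or by (d). Since (B3) does not occur, $u$ and $v$ have the two smallest labels in the arc centered at either of them, and the $j$-th smallest exceeds $y_j$ for $j\ge3$. The other values in these arcs are therefore never late. By Lemma 3(i), they delay each of $u,v$ by at most $\varepsilon/4$.

So neither $u$ nor $v$ is late when $u$ is placed. Then (d) gives $x_u,x_v\le r_d+6\varepsilon H$, which is an event (B1).

Suppose next that the run finishes with a clash. The distances are then circular, and the clash involves $u=\pi(j)$ and $v=\pi(N-i)$ with $i+j\le r_d$. By (e), $N-x_u\le j+2\varepsilon H$. Since (B3) and (B4) do not occur, $v$ is not crowded and hence not late. Now (d) gives $x_v\le i+6\varepsilon H$, which is an event (B2). This proves the claim.

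We use the local lemma [8] in the following form. Suppose each event $B$ depends on a set of independent variables, and weights $w_B\in[0,1)$ satisfy $\Pr(B)\le w_B\prod(1-w_{B'})$, where the product is over the other events sharing a variable with $B$. Then no event occurs with probability at least $\prod_B(1-w_B)$.

For an event involving $|B|$ labels, take $w_B=e^{\varepsilon|B|}\Pr(B)$. By (7) and direct counting, the events involving any one label have total weight $o(1)$. The product in the hypothesis is thus at least $e^{-\varepsilon|B|}$, as required.

The events (B1) and (B2) have total weight at most

$$e^{2\varepsilon}\frac{\kappa}{N}\sum_{d=1}^h(r_d+10\varepsilon H)^2=\lambda+O(\varepsilon\mu).$$

By (7), the events (B3) have total weight $O(\theta^3N/H)=o(\mu)$. The events (B4) have total weight $O(NH^2(H/N)^3)=o(\mu)$. Hence

$$P\ge e^{-\lambda-O(\varepsilon\mu)}-e^{-cH}. \tag{10}$$

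Since $\mu=o(H)$, the last terms in (9) and (10) are negligible. Letting $\varepsilon\to0$ and using $\mu\le3\lambda+o(1)$ proves Theorem 1. ∎

## IV. Interleavers With Higher Spread

When $h$ has order $\sqrt N$, the delays are no longer small and the labels do not predict which values come last. We use a different argument, which needs no information about the end of the run. It shows that the first entries are unlikely to avoid the last ones, whatever the last ones are.

**Theorem 2:** For every $0<\alpha<1$ there is a $c>0$ with the following property. For either rule with circular distances, if $D\le\alpha N$, then

$$P\le2e^{-c\lambda}. \tag{11}$$

This covers $s\le\sqrt{\alpha N}$ and $S\le\sqrt{\alpha N/2}$.

**Proof:** Bounded $N$ is handled by taking $c$ small, and $h\le N^{0.4}$ is handled by Theorem 1. Assume that $N$ is large and $h>N^{0.4}$, and note that $h^2\le D<N$. Positive constants $c,C$ depend only on $\alpha$ and may change from line to line.

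Put $\gamma=(1-\alpha)/2$. By (3), $A_t\ge\gamma N$ for $t\le\gamma N$. At such a step, given the past, the chosen value is within $h$ of a specified value with probability at most $\eta=(2h+1)/(\gamma N)$. We have $\eta=o(1)$ and $h\eta\le C$.

Entries within $h/2$ in both coordinates clash, so the open generator obeys a packing bound:

$$\text{at most 32 entries in $2h+1$ consecutive positions have values in an interval of length $4h+1$.} \tag{12}$$

### A. Partners

For $j<2h$, call a position $t$ a *partner* of $j$ if $4h\le t\le\gamma N-h$ and all entries in positions $t-h,\dots,t+h$ have values more than $h$ away from $\pi(j)$. The value $\pi(j)$ can then be moved to position $t$ without a clash.

Let $G_j$ be the set of values that are free at step $j$ and are more than $h$ away from each of $\pi(j),\dots,\pi(j+h)$. Any such value can be moved to position $j$ without a clash in the sense of the open generator.

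**Lemma 4:** There is a $c_1>0$ such that, with probability at least $1-e^{-ch}$, the following hold for every $j<2h$.

(F1) At least $c_1N$ partners $t$ of $j$ have $\pi(t)\in G_j$.

(F2) For every interval $I$ of $\lfloor h/2\rfloor$ values, all more than $h$ away from $\pi(j)$, at least $c_1h$ partners $t$ of $j$ have $\pi(t)\in I$.

**Proof:** Let $Y_i$ count the values that are free at step $j$ and are more than $h$ away from $\pi(j),\dots,\pi(j+i-1)$. Then $Y_0\ge\gamma N$. For $i\le h+1$, the sequence $(1-\eta)^{-i}Y_i$ is a submartingale with increments $O(h)$. Azuma's inequality gives $|G_j|=Y_{h+1}\ge cN$, except with probability $e^{-cN^2/h^3}\le e^{-ch}$.

Condition on the first $3h$ steps. Let $B$ be either $G_j$, with $|G_j|\ge cN$, or an interval as in (F2). Put $\beta=\gamma/40$, and divide the following steps into $\lfloor\beta N/h\rfloor$ windows of $3h$ steps.

The first $3h$ steps use $o(|B|)$ values of $B$; for an interval this follows from (12). The number used in the windows is dominated by a binomial variable of mean at most $|B|/10$. Except with probability $e^{-ch}$, at least half of $B$ therefore stays unused throughout the windows.

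Let $b\in B$ be unused at the start of a window, and let $t$ be in its middle third. Consider the event that $\pi(t)=b$ and that all other entries of the window are more than $h$ away from both $b$ and $\pi(j)$. Its conditional probability is at least $(1-2\eta)^{3h}/N\ge c/N$. On this event $t$ is a partner of $j$.

Let $X$ count the partners $t$ in the middle third with $\pi(t)\in B$. While half of $B$ is unused, $X$ has conditional mean at least $ch|B|/N$. Also $X\le M$, where $M=h$ for $B=G_j$ and $M=32$ for an interval. The conditional means of the variables $X/M$ thus sum to at least $c|B|/M\ge ch$.

For adapted variables in $[0,1]$, the probability that their conditional means sum to at least $\nu$ while their sum is at most $\nu/2$ is at most $e^{-\nu/8}$. This is the usual Chernoff bound, proved with the exponential supermartingale. Hence there are at least $c|B|$ partners with values in $B$, except with probability $e^{-ch}$. A union bound over $j$ and $B$ finishes the proof. ∎

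### B. Switching

Let $\pi$ be a valid permutation satisfying (F1) and (F2). Put $k=\lfloor h/4\rfloor$ and $n=\lfloor\delta h\rfloor$, where $\delta>0$ is a sufficiently small constant.

By (12), we can select from the last $k$ entries values $v_1,\dots,v_n$ that are pairwise more than $4h$ apart. We do this by a fixed rule depending only on those entries. Working modulo $N$, let

$$I_i=\{v_i+1,\dots,v_i+\lfloor h/2\rfloor\},\qquad J_i=\{v_i-2h,\dots,v_i+2h\}.$$

The $J_i$ are disjoint. Since $\pi$ is valid for circular distances, none of its first $k$ entries has a value in any $I_i$.

Let $1\le z\le n$. We modify $\pi$ at random so that exactly $z$ of its first $k$ entries have such values. Each choice below is uniform, and the choices within a stage are made in increasing order of $j$ or $i$.

1. Choose a $z$-element set $Z\subseteq\{1,\dots,n\}$. Let $Q$ be the set of positions $j<2h$ with $\pi(j)\in\bigcup_{i\in Z}J_i$. By (12), its size $q$ is at most $32z$.

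2. For each $j\in Q$, choose a partner $t$ with $\pi(t)\in G_j\setminus\bigcup_{i=1}^nJ_i$. Require $t$ to be more than $h$ away from all partners already chosen, and $\pi(t)$ to be more than $h$ away from their values.

3. For each $i\in Z$, choose a position $j<k$ that is outside $Q$ and not yet chosen. Then choose a partner $t$ of $j$ with $\pi(t)\in I_i$, more than $h$ away from all partners already chosen.

Exchange $\pi(j)$ and $\pi(t)$ for every chosen pair, and call the result $\pi'$.

If $\delta$ is small, each choice in stage 2 has at least

$$c_1N-n(4h+1)-64z(2h+1)\ge c_1N/2$$

options. In stage 3 there are at least $k-33z\ge h/5$ options for $j$. Since $\pi(j)\notin J_i$, (F2) applies to $I_i$. By (12), there are then at least $c_1h-32\cdot33z\ge c_1h/2$ options for $t$. Each outcome consequently has probability at most

$$\binom nz^{-1}\Big(\frac{c_1N}2\Big)^{-q}\Big(\frac{c_1h^2}{10}\Big)^{-z}. \tag{13}$$

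The permutation $\pi'$ is a possible output of the open generator, for the following reasons.

- A new entry at a partner position clashes with no old entry, by the definition of a partner. It is more than $h$ positions from every other new entry.
- A new entry at $j\in Q$ clashes with no old entry, by the definition of $G_j$. Its value is more than $h$ away from the other new values in the first $2h$ positions.
- A new entry at $j<k$ with value in $I_i$ is the only entry in the first $2h$ positions whose value lies in $J_i$.

The open generator outputs $\pi$ with probability $p(\pi)=\prod_\tau A_\tau(\pi)^{-1}$. The counts $A_\tau$ are defined for every permutation and always satisfy (3), so we may compare $\pi$ and $\pi'$ one exchange at a time.

An exchange of positions $j<t$ changes no $A_\tau$ with $\tau>t+h$. It changes at most $2h$ of the remaining counts by $O(h)$, and the others by at most one. Every affected count is at least $\gamma N$. The logarithm of the product therefore changes by $O((h^2+N)/N)=O(1)$. There are at most $33z$ exchanges, so

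$$p(\pi)\le C^zp(\pi'). \tag{14}$$

It remains to count the ways of reaching a given $\pi'$ with a given $q$. The last $k$ entries are unchanged, so $\pi'$ determines the intervals $I_i$ and $J_i$. Its first $k$ entries with values in $\bigcup I_i$ are exactly those inserted in stage 3. They determine $Z$ and the positions $j$ of that stage, and their partners have at most $N^z$ possibilities.

For each $i\in Z$, specify how many old values of $J_i$ were removed from the first $2h$ positions. This has at most $33^z$ possibilities. For each removed value, specify its old position and the value itself. This has at most $2h(4h+1)\le10N$ possibilities, and the position of the value in $\pi'$ then identifies the partner. These data recover $\pi$ and all the choices. Hence there are at most $(33N)^z(10N)^q$ ways.

Combine this count with (13) and (14), sum over $q\le32z$, and use $\sum_{\pi'}p(\pi')\le1$ and $\binom nz\ge(n/z)^z$. For a constant $C_1$ we obtain

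$$\sum_{\pi\text{ valid, satisfying (F1), (F2)}}p(\pi)\le\Big(\frac{C_1zN}{h^3}\Big)^z .$$

Take $z=\lfloor h^3/(eC_1N)\rfloor$, enlarging $C_1$ if necessary so that $z\le n$. Lemmas 1 and 4 give $P\le e^{-z}+e^{-ch}$. Both $z$ and $h$ are at least a constant times $\lambda$. This proves Theorem 2. ∎

## V. The Cost of the Search

With independent restarts, the expected number of attempts is $1/P$. The theorems locate the largest spread reached with polynomially many attempts.

**Corollary 1:** Fix $K>0$ and $a,\delta\in(0,1)$, and put $s_*=(\frac32KN\ln N)^{1/3}$. Run the generator $\lceil N^K\rceil$ times with the circular spread rule, where $s\le a\sqrt N$. The probability that some attempt succeeds tends to one if $s\le(1-\delta)s_*$, and to zero if $s\ge(1+\delta)s_*$.

For the linear $S$-rule with $S=o(\sqrt{N/\ln N})$, the same holds with $(KN\ln N)^{1/3}$ in place of $s_*$.

**Proof:** Compare $\ln(1/P)$ with $K\ln N$. Use Theorem 2 for the circular spread rule with $s>N^{0.4}$, and Theorem 1 otherwise. ∎

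One might hope to do better by undoing the last few choices at a dead end. *Depth-first search* tries the admissible values at each position in random order, and returns to the previous position when they are exhausted.

**Corollary 2:** For either rule and either distance, suppose that $h/N^{1/3}\to\infty$ and $h=o(\sqrt{N/\ln N})$. With probability tending to one, depth-first search visits at least $\lfloor h/5\rfloor!$ partial permutations before finding a valid one.

**Proof:** Use the construction of Section III with $\varepsilon=10^{-3}$. Here $H=h$. With probability tending to one, all of the following hold.

- The run is regular.
- Two values within distance $h/2$ have labels below $h/4$. Indeed, there are $\Theta(N/h)$ disjoint intervals of length $\lfloor h/2\rfloor$, each contains such a pair independently with probability $\Theta(\theta^2)$, and $\mu\to\infty$.
- At most $\varepsilon h$ values with labels below $h/4$ have a neighbor with label at least $N-2h$. Their expected number is $O(\theta h)$.

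By (a) and (c), the open generator reaches step $N-\lfloor h/2\rfloor$ with all labels below $h/4$ still unused. Couple the first descent of the search with this run. Stop at that step, or earlier if some free value is rejected by the original generator. The resulting prefix has length at least $N-h$. It has no valid completion, either because of the close pair or by the proof of Lemma 1.

Consider the values that have labels below $h/4$, are not crowded, have no late neighbor, and have no neighbor with label at least $N-2h$. Each late value is a neighbor of at most one uncrowded value with label below $h/4$. By (R1), (R3) and Lemma 3(ii), there are thus at least $h/4-8\varepsilon h\ge h/5$ such values. No two of them are neighbors.

Every neighbor of such a value has label above $y_2$ and is never late. It was therefore placed at a level above $2y_1$, when more than $3h$ values were unused. By (e), it is not among the first $h$ entries. So $\lfloor h/5\rfloor$ of our values can be appended to the prefix in any order without a clash. The search visits all these extensions before it abandons the prefix. ∎

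## VI. Conclusion

We have determined the exponent of the success probability of the sequential generator for spreads of order $o(\sqrt{N/\ln N})$. In this range a single attempt succeeds with high probability below order $N^{1/3}$ and fails with high probability above it. With circular distances, the number of attempts is at least exponential in $s^3/N$ up to any fixed fraction of $\sqrt N$. At spreads $a\sqrt N$ with $0<a<1$, it is $e^{\Omega(\sqrt N)}$.

The results are asymptotic, and they do not apply to methods that repair an interleaver by exchanging earlier entries. We have not proved the analogue of Theorem 2 for linear distances, a matching lower bound on $P$ when $h$ has order $\sqrt N$, or any bound when $D/N$ is not bounded away from one from below.

## References

[1] S. Dolinar and D. Divsalar, "Weight distributions for turbo codes using random and nonrandom permutations," *TDA Progress Report* 42-122, Jet Propulsion Laboratory, 1995.

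[2] S. Crozier, "New high-spread high-distance interleavers for turbo-codes," *Proc. 20th Biennial Symposium on Communications*, Kingston, 2000.

[3] E. Boutillon and D. Gnaedig, "Maximum spread of D-dimensional multiple turbo codes," *IEEE Trans. Commun.*, vol. 53, 2005.

[4] A. Mazumdar, A. Banerjee and A. K. Chaturvedi, "On the spread of random interleavers," arXiv:cs/0510067, 2005.

[5] S. R. Blackburn, C. Homberger and P. Winkler, "The minimum Manhattan distance and minimum jump of permutations," *J. Combin. Theory Ser. A*, vol. 161, pp. 364–386, 2019.

[6] O. Y. Takeshita, "Permutation polynomial interleavers: an algebraic-geometric perspective," *IEEE Trans. Inform. Theory*, vol. 53, 2007.

[7] K. B. Athreya and S. Karlin, "Embedding of urn schemes into continuous time Markov branching processes and related limit theorems," *Ann. Math. Statist.*, vol. 39, 1968.

[8] N. Alon and J. H. Spencer, *The Probabilistic Method*, 4th ed., Wiley, 2016.

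[9] C. D. Godsil and B. D. McKay, "Asymptotic enumeration of Latin rectangles," *J. Combin. Theory Ser. B*, vol. 48, 1990.
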